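# The Price of Learning the Weight: Sharp Limits of Robust Community Recovery over Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal community recovery over signed graphs weighs positive and negative edges unequally. In the signed stochastic block model with two equal communities and logarithmic degrees, the weight can be learned from the graph, and exact recovery is possible whenever a signal strength $H$ exceeds $2$. We show that no algorithm retains this guarantee against a monotone adversary, who sees the graph and may only make it agree more with the planted communities. Over all parameters with $H>h$, where $h>2$, the best asymptotic worst-case probability of exact recovery is exactly $1/k$, with $k=\lceil \pi/(4\arccos\sqrt{2/h})\rceil$. A polynomial-time algorithm attains this value. Thus the worst-case threshold for recovery with high probability doubles from $2$ to $4$, and infinitely many further thresholds lie between the two. We also find the threshold for every compact set of candidate parameters. Finally, the threshold returns to $2$ if the weight is known, if the adversary keeps the edges independent, or if it makes only $o(n\log n)$ insertions or only $o(n\log n)$ deletions.

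## 1 INTRODUCTION

A signed graph records both friendly and hostile ties. In the theory of Harary (1953), it is balanced when its nodes split into two camps, with positive edges inside the camps and negative edges between them. The signed stochastic block model (SSBM) is a noisy version of this picture. In units of $\log n/n$, positive and negative edges appear at rates $\alpha^+,\alpha^-$ inside two equal communities and at rates $\beta^+,\beta^-$ across them. Exact recovery is possible if

$$H=(\sqrt{\alpha^+}-\sqrt{\beta^+})^2+(\sqrt{\beta^-}-\sqrt{\alpha^-})^2$$

exceeds $2$, and impossible if $H<2$ (Jog and Loh, 2015; Yun and Proutiere, 2016).

Wang, Wang and So (2022) showed that maximum likelihood asymptotically gives negative edges the relative weight

$$\xi=\frac{\log(\beta^-/\alpha^-)}{\log(\alpha^+/\beta^+)}.$$

They estimated $\xi$ from edge and triangle counts and gave an efficient algorithm that succeeds for all $H>2$.

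We ask how far this guarantee extends to graphs that are *more* balanced than the model predicts. For unsigned graphs with two equal communities, one semidefinite program (SDP) is optimal, needs no parameters, and tolerates any such change. For signed graphs, we prove that these three properties are incompatible, and we determine the loss exactly. The reason is that helpful changes can hide which sign is the more reliable one. A node whose positive and negative edges point to different communities then cannot be placed.

### 1.1 Related Works

Without an adversary, unknown parameters do not move the threshold. This is known for general block models (Abbe and Sandon, 2015b), labeled and weighted models (Yun and Proutiere, 2016; Xu, Jog and Loh, 2020), and the SSBM (Wang et al., 2022).

Monotone adversaries go back to Blum and Spencer (1995) and Feige and Kilian (2001). SDPs reach the exact recovery threshold against them in the two-community unsigned and censored models (Hajek, Wu and Xu, 2016; Fei and Chen, 2020). Neither model has a weight to learn. Bhaskara et al. (2024) studied spectral methods under adversarially raised edge probabilities. Moitra, Perry and Wein (2016) showed that monotone changes shift the threshold for weak recovery at constant degree.

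The closest earlier work is that of Perry and Wein (2017). They showed that robust algorithms cannot attain the threshold of general block models. They also showed that such algorithms cannot handle planted partitions whose parameters, including the number and sizes of the communities, are fully unknown. When the sizes are known, their SDP is robust and optimal without knowing the edge probabilities. Our obstruction appears with two communities of known equal size, where either robustness or ignorance of the parameters alone costs nothing. To our knowledge, neither this obstruction nor the resulting sequence of thresholds was known.

We borrow several tools. Simulating one block model from another by monotone changes is used by Perry and Wein (2017). Our divergence $\Delta$ is a one-sided form of the Chernoff–Hellinger divergence of Abbe and Sandon (2015a). Searching a small pool for atypical nodes and taking a union bound over cuts follow Abbe, Bandeira and Hall (2016). The SDP certificate is that of Hajek et al. (2016) and Bandeira (2018). Selecting an estimate by pairwise tests is due to Le Cam (1973) and Birgé (1983).

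### 1.2 Main Contributions

All results concern two equal communities and logarithmic degrees, with $\alpha^+>\beta^+>0$ and $\beta^->\alpha^->0$.

(1) We determine the optimal worst-case probability of exact recovery against monotone adversaries when only $H>h$ is known. It takes the values $1,\frac12,\frac13,\dots$ and equals $0$ at $h=2$ (Theorem 1). The lower bound holds for all estimators, and the matching algorithm runs in polynomial time.

(2) We give the threshold for recovery with high probability over any compact parameter set (Theorem 2).

(3) We show that the obstruction occurs near every point of the surface $H=2$, even with only $\varepsilon n\log n$ changes (Theorem 3).

(4) We show that it requires an unknown weight, dependent edges, and order $n\log n$ changes of each of the two kinds (Theorem 4). In particular, adaptive and oblivious monotone adversaries have different exact recovery thresholds when the parameters are unknown.

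### 1.3 Notation

Throughout, $n$ is even, $L=\log n$, and "w.h.p." means with probability $1-o(1)$. A *bisection* is a vector $x\in\{\pm1\}^n$ with $\mathbf 1^\top x=0$. A signed adjacency matrix is written $A=A^+-A^-$, where $A^+$ and $A^-$ record its positive and negative edges.

Let $\mathbb R_+=[0,\infty)$ and $\sigma=(1,-1,-1,1)$. For $u,z\in\mathbb R^4$, we write $u\preceq z$ if $\sigma_a(z_a-u_a)\ge0$ for all $a$. The reflection $Rz=(z_2,z_1,z_4,z_3)$ reverses this order.

For $t\ge0$ and $\lambda>0$, let

$$d(t,\lambda)=t\log(t/\lambda)-t+\lambda=\sup_{\nu\in\mathbb R}\{\nu t-\lambda(e^\nu-1)\}.\tag{1}$$

Expanding the definition gives, for $a,b>0$,

$$d(t,a^2)+d(t,b^2)=(a-b)^2+2d(t,ab)\ge(a-b)^2.\tag{2}$$

## 2 PRELIMINARIES AND MAIN RESULTS

We first define the model, then describe the algorithm, and finally state the theorems.

### 2.1 Semirandom Signed Stochastic Block Model

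Let $\Theta$ be the set of $\theta=(\theta_1,\dots,\theta_4)=(\alpha^+,\beta^+,\alpha^-,\beta^-)$ with $\alpha^+>\beta^+>0$ and $\beta^->\alpha^->0$. The *signal vector* of $\theta$ is

$$s(\theta)=\big(\sqrt{\alpha^+}-\sqrt{\beta^+},\ \sqrt{\beta^-}-\sqrt{\alpha^-}\big),$$

so that $H(\theta)=\|s(\theta)\|^2$.

**Definition 1 (SSBM).** Given $\theta\in\Theta$ and a bisection $x^*$, the symmetric matrix $A$ has zero diagonal and independent entries in $\{-1,0,1\}$ above it. If $x_i^*=x_j^*$, then $A_{ij}$ equals $1$ and $-1$ with probabilities $\alpha^+L/n$ and $\alpha^-L/n$. Otherwise these probabilities are $\beta^+L/n$ and $\beta^-L/n$.

**Definition 2 (Monotone Adversary).** A monotone adversary sees $(\theta,x^*,A)$ and outputs, possibly at random, a signed adjacency matrix $B$ such that

$$x_i^*x_j^*(B_{ij}-A_{ij})\ge0\quad\text{for all }i,j.\tag{3}$$

A pair is an *insertion* if $B_{ij}=x_i^*x_j^*\ne A_{ij}$, and a *deletion* if $A_{ij}=-x_i^*x_j^*\ne B_{ij}$. The adversary is *oblivious* if, for fixed $(\theta,x^*)$, the entries $B_{ij}$ with $i<j$ are independent.

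An estimator $\hat x$ sees only $B$ and may be randomized. For $\Gamma\subset\Theta$, define

$$\operatorname{suc}(\hat x,\theta)=\liminf_{n\to\infty}\ \inf_{x^*,\ \text{adversary}}\mathbb P\big(\hat x(B)=\pm x^*\big),\qquad P^*(\Gamma)=\sup_{\hat x}\inf_{\theta\in\Gamma}\operatorname{suc}(\hat x,\theta).$$

Thus the estimator may depend on $\Gamma$ but not on $\theta$.

### 2.2 A Two-Stage Algorithm

Let $x\ne\pm y$ be bisections that differ in $r$ coordinates. Exactly $N=r(n-r)/2$ pairs of nodes are together under $x$ and apart under $y$. Call this set $C_{\rm in}$. Another $N$ pairs, forming $C_{\rm out}$, are apart under $x$ and together under $y$. With $\mu=NL/n$, define the *profile*

$$z(B;x,y)=\frac1\mu\Big(\sum_{e\in C_{\rm in}}B_e^+,\ \sum_{e\in C_{\rm out}}B_e^+,\ \sum_{e\in C_{\rm in}}B_e^-,\ \sum_{e\in C_{\rm out}}B_e^-\Big).$$

Then $\mathbb E\,z(A;x^*,y)=\theta$. Moreover, for $B$ satisfying (3),

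$$z(B;y,x)=Rz(B;x,y),\qquad z(B;x^*,y)\succeq z(A;x^*,y).\tag{4}$$

A *comparison function* is a continuous map $\Psi:\mathbb R_+^4\to\mathbb R$ that is nondecreasing for $\preceq$ and satisfies $\Psi(Rz)=-\Psi(z)$.

> **Algorithm 1.** Input: $B$ and a comparison function $\Psi$.
>
> 1. Let $T=\lceil L\rceil$. For each $w\in\{0,1/T,\dots,1\}$, set $M_w=wB^+-(1-w)B^-$. Find a feasible $X$ whose value is within $1/n$ of
> $$\max\{\langle M_w,X\rangle:\ X\text{ positive semidefinite},\ X_{ii}=1\ \forall i,\ X\mathbf 1=0\}.$$
> If the signs of the first column of $X$ form a bisection, add it to the candidate set $\mathcal C$.
> 2. Output an $x\in\mathcal C$ with $\Psi(z(B;x,y))>0$ for all other $y\in\mathcal C$. If there is none, output any bisection.

Our main comparison function is nonlinear. For $b>0$, let

$$f_b(t)=4t\operatorname{arsinh}\frac{b}{2\sqrt t}+b\sqrt{b^2+4t},\qquad f_b(0)=b^2.$$

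For $g\in(0,\infty)^2$, set

$$\Psi_g(z)=f_{g_1}(z_1)-f_{g_1}(z_2)-f_{g_2}(z_3)+f_{g_2}(z_4).$$

Since $f_b'(t)=4\operatorname{arsinh}(b/(2\sqrt t))>0$, this is a comparison function. It gives each edge a weight that decreases with the number of edges of the same kind.

### 2.3 Recovery Limits and Guarantees

Let $\Theta_h=\{\theta\in\Theta:H(\theta)>h\}$. Put $h_0=\infty$ and $h_k=2/\cos^2(\pi/(4k))$ for $k\ge1$.

**Theorem 1.** *If $k\ge1$ and $h_k\le h<h_{k-1}$, then*

$$P^*(\Theta_h)=1/k,$$

*and a polynomial-time algorithm attains this value. Moreover, $P^*(\Theta_2)=0$.*

The first steps are as follows, with rounded endpoints.

| $h$ | $[4,\infty)$ | $[2.343,\,4)$ | $[2.144,\,2.343)$ | $[2.079,\,2.144)$ | $\cdots$ | $2$ |
|---|---|---|---|---|---|---|
| $P^*(\Theta_h)$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $\cdots$ | $0$ |

Without the adversary, the value is $1$ throughout.

The hard parameters in Theorem 1 have large constant rates. The next two theorems cover bounded parameter sets. For $\theta,\theta'\in\Theta$, write $\eta=R\theta'$ and define

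$$\Delta(\theta,\theta')=\max_{t\in[0,1]}\ \sum_{a:\ \sigma_a(\theta_a-\eta_a)>0}\big(t\theta_a+(1-t)\eta_a-\theta_a^t\eta_a^{1-t}\big).\tag{5}$$

Each summand vanishes when $\theta_a=\eta_a$, so $\Delta$ is continuous. Also, $\Delta(\theta,\theta)=H(\theta)$.

**Theorem 2.** *Let $\Gamma\subset\Theta$ be nonempty and compact, and let $\Delta_\Gamma=\min_{\theta,\theta'\in\Gamma}\Delta(\theta,\theta')$. If $\Delta_\Gamma>2$, then $P^*(\Gamma)=1$, attained in polynomial time. If $\Delta_\Gamma<2$, then $P^*(\Gamma)\le1/2$.*

**Theorem 3.** *Let $\theta^0\in\Theta$ satisfy $H(\theta^0)=2$, and let $\varepsilon>0$. There are $\theta,\theta'\in\Theta_2$ within distance $\varepsilon$ of $\theta^0$ such that $P^*(\{\theta,\theta'\})\le1/2$. This remains true if the adversary may change at most $\varepsilon n\log n$ pairs.*

The last theorem identifies what these lower bounds depend on.

**Theorem 4.** *In each of the following settings, there is a polynomial-time algorithm that outputs $\pm x^*$ w.h.p. for every $\theta\in\Theta_2$, with no further knowledge of $\theta$.*

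*(i) The weight $\xi$ is given, and the monotone adversary is arbitrary.*

*(ii) The monotone adversary is oblivious.*

*(iii) It makes $o(n\log n)$ insertions and any number of deletions.*

*(iv) It makes $o(n\log n)$ deletions and any number of insertions.*

Part (i) is a routine extension of known SDP results and is included for comparison.

## 3 PROOFS OF MAIN RESULTS

This section states the ingredients. The supplementary material proves them and derives the theorems.

For $z\in\mathbb R_+^4$, define

$$I_\theta(z)=\sum_{a=1}^4d(z_a,\theta_a),\qquad J_\theta(z)=\min\{I_\theta(u):u\in\mathbb R_+^4,\ u\preceq z\},$$

and let $K_\theta=\{z:I_\theta(z)\le2\}$, a compact set. Explicitly, $J_\theta(z)=\sum_aJ_{\theta,a}(z_a)$, where

$$J_{\theta,a}(t)=\begin{cases}d(\min\{t,\theta_a\},\theta_a),&a=1,4,\\ d(\max\{t,\theta_a\},\theta_a),&a=2,3.\end{cases}$$

### 3.1 Construction of Indistinguishable Instances

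If $J_\theta(z)<2$, then w.h.p. some node can be given edge counts close to $zL/2$ by monotone changes. The adversary uses such nodes to build one graph that has $k$ different explanations.

**Proposition 1.** *Let $\theta^1,\dots,\theta^k\in\Theta$ and $z^1,\dots,z^m\in\mathbb R_+^4$, and let $\omega^1,\dots,\omega^k\in\{\pm1\}^m$ be distinct. Put $z^{jl}=z^l$ if $\omega_l^j=1$, and $z^{jl}=Rz^l$ otherwise. Suppose that $J_{\theta^j}(z^{jl})<2$ for all $j,l$. Then every estimator satisfies*

$$\sum_{j=1}^k\operatorname{suc}(\hat x,\theta^j)\le1.$$

*For any $D>\max_{j,j'}\|\theta^j-\theta^{j'}\|_\infty$, this holds even if the adversary may change at most $DnL$ pairs.*

The next two lemmas supply such configurations. The first treats two given parameters. The second spreads $k$ signal vectors over a quarter circle.

**Lemma 1.** *For all $\theta,\theta'\in\Theta$,*

$$\Delta(\theta,\theta')=\min_{z\in\mathbb R_+^4}\max\{J_\theta(z),J_{\theta'}(Rz)\}.$$

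**Lemma 2.** *If $k\ge2$ and $2\le h<h_{k-1}$, then the hypothesis of Proposition 1 can be met with $\theta^1,\dots,\theta^k\in\Theta_h$.*

### 3.2 Analysis of the First Stage

Let $\tau=\lceil\sqrt L\rceil$. Call a bisection $x$ *$w$-stable* for $B$ if

$$\sum_{i<j}x_ix_j(M_w)_{ij}(x_iv_i-x_jv_j)^2\ge\tau\|v\|^2\quad\text{for all }v\perp x,\mathbf 1.\tag{6}$$

This condition can be checked in polynomial time.

**Lemma 3.** *(a) Let $n\ge4$ and let $x$ be $w$-stable. Then the first stage finds $\pm x$ at weight $w$, and $x^\top M_wx-y^\top M_wy\ge4\tau$ for every bisection $y\ne\pm x$.*

*(b) Let $H(\theta)>2$, and let $w$ be a grid point nearest to $1/(1+\xi)$. Then w.h.p. $x^*$ is $w$-stable for every $B$ satisfying (3).*

Thus $\mathcal C$ contains the truth w.h.p. whenever $H>2$. The whole loss in Theorem 1 comes from choosing among the candidates.

### 3.3 Analysis of the Second Stage

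The candidates depend on the graph, so we control all profiles at once.

**Lemma 4.** *For every $\theta\in\Theta$ and $\varepsilon>0$, w.h.p. $I_\theta(z(A;x^*,y))\le2+\varepsilon$ for all bisections $y\ne\pm x^*$.*

**Proposition 2.** *If a comparison function $\Psi$ is positive on $K_\theta$, then Algorithm 1 has $\operatorname{suc}(\hat x,\theta)=1$. It suffices to evaluate $\Psi$ to accuracy $1/n$.*

The functions $f_b$ are designed to satisfy the following inequality.

**Lemma 5.** *For all $b,\lambda>0$ and $t\ge0$,*

$$|f_b(t)-4b\sqrt\lambda|\le b^2+2d(t,\lambda).$$

*Consequently, if $\|g\|^2=2$ and $\langle g,s(\theta)\rangle>2$, then $\Psi_g>0$ on $K_\theta$.*

So one run of Algorithm 1 handles every signal vector beyond a given tangent line of the circle $\|s\|^2=2$. For example, $g=(1,1)$ gives robust recovery with no parameters whenever

$$(\sqrt{\alpha^+}-\sqrt{\beta^+})+(\sqrt{\beta^-}-\sqrt{\alpha^-})>2.$$

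In general, $k$ tangent lines suffice for $\Theta_{h_k}$. Lemma 2 shows that choosing one of them at random is optimal.

## 4 A NUMERICAL EXAMPLE

Take $\theta=(16,5,9,10)$ and $\theta'=(10,9,5,16)$. Both have $H=40-8\sqrt5-6\sqrt{10}\approx3.14$, well above $2$. Their weights are $\xi\approx0.09$ and $\xi'\approx11.04$. The sum in (5) is concave and symmetric about $t=1/2$, so

$$\Delta(\theta,\theta')=16-10\sqrt2\approx1.86<2.$$

Under either parameter, the adversary of Proposition 1 makes the graph look like an SSBM with rates $(16,5,5,16)$, except at two nodes. Each of these has about $6L$ edges of each sign to one community and about $3.54L$ edges of each sign to the other. Under $\theta$, their positive edges indicate the correct side. Under $\theta'$, their negative edges do. The two observed distributions differ by $o(1)$ in total variation.

## 5 CONCLUSION

The weight that makes signed community recovery optimal cannot be learned in the presence of a monotone adversary. In the worst case, this doubles the signal needed for recovery with high probability. Below that level, the optimal success probability falls through the values $1/k$. We have not settled the boundary case $\Delta_\Gamma=2$ of Theorem 2, or whether these limits can be attained in nearly linear time.

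---

# Supplementary Material

## A Proofs in Section 3.1

### A.1 Proof of Proposition 1

For each $j$, we construct an adversary for $\theta^j$ so that the law of $B$ is asymptotically independent of $j$.

**Step 1: the prior.** Choose $\delta\in(0,1)$ and vectors $u^{jl}\in\mathbb R_+^4$ such that $u^{jl}\preceq z^{jl}$ and $I_{\theta^j}(u^{jl})\le2-6\delta$ for all $j,l$. Let $Q=\lceil n^{1-\delta}\rceil$.

Fix a partition of the nodes into pools $U_1,\dots,U_m$, each of size $2Q$, and two sets $V_1,V_{-1}$, each of size $n/2-mQ$. Put $x^*=\pm1$ on $V_{\pm1}$. On each pool independently, let $x^*$ be a uniformly random balanced labeling. Worst-case success is at most average success under this prior.

**Step 2: the special nodes.** Fix $j$ and draw $A$ with parameter $\theta^j$. The *row* of a pool node $v$ consists of its entries toward $V_1\cup V_{-1}$. The *type* of the row lists four counts: positive edges to $V_{x_v^*}$, positive edges to $V_{-x_v^*}$, negative edges to $V_{x_v^*}$, and negative edges to $V_{-x_v^*}$.

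Call $v\in U_l$ *eligible* if its type is $c=\lfloor u^{jl}L/2\rfloor$, rounded coordinatewise. Since $|V_{\pm1}|=(1+o(1))n/2$ and $c_a=O(L)$, the multinomial formula and Stirling's formula show that this has probability

$$p_l=n^{o(1)}\prod_{a=1}^4\frac{e^{-\theta_a^jL/2}(\theta_a^jL/2)^{c_a}}{c_a!}=n^{-I_{\theta^j}(u^{jl})/2+o(1)}.$$

Hence $Qp_l\ge n^\delta$ for large $n$.

The adversary picks $v_l$ uniformly among the eligible nodes of $U_l$ with label $\omega_l^j$. It picks $v_l'$ uniformly among those with label $-\omega_l^j$. These $2m$ nodes are *special*. If some choice is unavailable, the adversary leaves $A$ unchanged.

We compare this with a *planted* experiment. There, each special node is chosen uniformly from the $Q$ nodes in its pool with the required label, and its row is drawn conditionally on eligibility. All other entries are drawn without conditioning.

Condition on $x^*$ and consider one such group of $Q$ i.i.d. rows, of which $Z$ are eligible. An outcome consists of the rows $Y$ and an eligible index. It has probability $\mathbb P(Y)/Z$ in the actual experiment and $\mathbb P(Y)/(Qp_l)$ in the planted one. Counting also the case $Z=0$, the total variation distance is

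$$\frac12\,\mathbb E\Big|\frac{Z}{Qp_l}-1\Big|\le\frac1{2\sqrt{Qp_l}}=o(1).$$

The $2m$ groups are independent of each other and of the remaining entries. We may therefore work in the planted experiment.

**Step 3: the changes.** Let

$$\bar\theta=\big(\max_i\theta_1^i,\ \min_i\theta_2^i,\ \min_i\theta_3^i,\ \max_i\theta_4^i\big).$$

The adversary treats three classes of pairs.

(a) *Pairs with no special endpoint.* These are changed independently. Inside a community, an entry $A_{e}=-1$ becomes $0$ with probability $1-\bar\theta_3/\theta_3^j$. An entry $A_{e}=0$ becomes $1$ with probability $(\bar\theta_1-\theta_1^j)L/(n-(\theta_1^j+\theta_3^j)L)$. Across communities, the adversary does the same with the signs exchanged and coordinates $4,2$ in place of $1,3$. The resulting entries follow the SSBM with parameter $\bar\theta$.

(b) *Rows of special nodes.* For a special node in $U_l$, the adversary changes the type from $\lfloor u^{jl}L/2\rfloor$ to $\lfloor z^{jl}L/2\rfloor$. It deletes uniformly chosen edges of the second and third kinds. It inserts edges of the first and fourth kinds at uniformly chosen empty positions. This is possible for large $n$ because $u^{jl}\preceq z^{jl}$. By symmetry within $V_1$ and within $V_{-1}$, the new row is uniform among rows of its type.

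(c) *Pairs joining a special node to another pool node.* These are left unchanged. They are all zero with probability $1-O(QL/n)=1-o(1)$.

All changes satisfy (3). The number of changes in (a) is a sum of independent indicators with mean at most $nL\max_{i,i'}\|\theta^i-\theta^{i'}\|_\infty$. Part (b) makes $O(L)$ changes. So the total is below $DnL$ w.h.p., and the adversary can leave $A$ unchanged otherwise.

**Step 4: a common description.** Generate a matrix $B$ as follows.

- In each pool $U_l$, choose a uniform ordered pair $(v_l,v_l')$ of distinct nodes and a uniform balanced labeling of the remaining nodes. Label $V_{\pm1}$ by $\pm1$.
- On the non-special nodes, draw an SSBM with parameter $\bar\theta$.
- Give $v_l$ a uniform row whose numbers of positive edges to $V_1,V_{-1}$ and negative edges to $V_1,V_{-1}$ are $\lfloor z^lL/2\rfloor$. Do the same for $v_l'$ with $Rz^l$ in place of $z^l$. Draw these rows independently, and give the special nodes no other edges.

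This procedure does not involve $j$. Let $x^{(j)}$ extend its labeling by $x^{(j)}_{v_l}=\omega_l^j$ and $x^{(j)}_{v_l'}=-\omega_l^j$.

Reversing the label of a node reflects its type. So under $x^{(j)}$, both $v_l$ and $v_l'$ have type $\lfloor z^{jl}L/2\rfloor$. By Steps 2 and 3, the law of $(B,x^*)$ under the $j$-th adversary is within $o(1)$ of the law of $(B,x^{(j)})$ in total variation.

The labelings $x^{(j)}$ are distinct and agree on $V_1$. Hence the events $\{\hat x(B)=\pm x^{(j)}\}$ are disjoint, and the $k$ success probabilities sum to at most $1+o(1)$. Taking lower limits completes the proof. ∎

### A.2 Proof of Lemma 1

Let $\eta=R\theta'$, let $\mathcal A$ be the index set in (5), and let $G(t)$ be the sum there. Since $R$ reverses the order,

$$\min_z\max\{J_\theta(z),J_{\theta'}(Rz)\}=\min_{u\preceq v}\max\{I_\theta(u),I_\eta(v)\}.$$

Suppose $u\preceq v$. For $a\in\mathcal A$, the number $\ell_a=\log(\theta_a/\eta_a)$ has sign $\sigma_a$, so $\ell_a(v_a-u_a)\ge0$. Apply (1) to $d(u_a,\theta_a)$ with $\nu=-(1-t)\ell_a$, and to $d(v_a,\eta_a)$ with $\nu=t\ell_a$. This gives

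$$tI_\theta(u)+(1-t)I_\eta(v)\ge G(t)+t(1-t)\sum_{a\in\mathcal A}\ell_a(v_a-u_a)\ge G(t).$$

So the minimum is at least $\Delta(\theta,\theta')$.

For the converse, note that $\mathcal A\ne\emptyset$, since otherwise $\theta_1\le\theta_2'<\theta_1'\le\theta_2$. Thus $G$ is strictly concave with $G(0)=G(1)=0$, and its maximizer $t$ satisfies $G'(t)=0$. Set $u_a=v_a=\theta_a^t\eta_a^{1-t}$ on $\mathcal A$. Elsewhere set $u_a=\theta_a$ and $v_a=\eta_a$. Then $u\preceq v$, and substitution gives

$$I_\theta(u)=G(t)+(1-t)G'(t),\qquad I_\eta(v)=G(t)-tG'(t).$$

Both equal $\Delta(\theta,\theta')$. ∎

### A.3 Proof of Lemma 2

Since $h<h_{k-1}$, we can choose $h'>h$ and $0<\delta<\pi/(2(k-1))$ with $h'\cos^2(\delta/2)<2$. For $1\le j\le k$, put

$$\phi_j=\frac\pi4+\Big(j-\frac{k+1}2\Big)\delta\in\Big(0,\frac\pi2\Big),\qquad s^j=\sqrt{h'}\,(\cos\phi_j,\sin\phi_j).$$

For $1\le l\le m=k-1$, let $y^l=(s^l-s^{l+1})/2$. Set $\omega_l^j=1$ if $j\le l$ and $\omega_l^j=-1$ otherwise. The vectors $\omega^j$ are distinct. We have

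$$\|y^l\|^2=h'\sin^2\frac\delta2,\qquad\langle s^j,y^l\rangle=h'\sin\frac\delta2\,\sin\Big(\big(l-j+\tfrac12\big)\delta\Big).$$

The last angle has sign $\omega_l^j$, and its absolute value lies in $[\delta/2,\pi/2]$. Therefore $\omega_l^j\langle s^j,y^l\rangle\ge h'\sin^2(\delta/2)$, and

$$\|s^j-\omega_l^jy^l\|^2\le h'\cos^2(\delta/2)<2\quad\text{for all }j,l.\tag{7}$$

We now transfer this planar configuration to the SSBM. For $y\in\mathbb R^2$ and large $c$, let

$$\Phi_c(y)=\big((c+y_1/2)^2,\ (c-y_1/2)^2,\ (c-y_2/2)^2,\ (c+y_2/2)^2\big).$$

Then $R\Phi_c(y)=\Phi_c(-y)$. The parameter $\theta^j=\Phi_c(s^j)$ has signal vector $s^j$, so it lies in $\Theta_h$.

By Taylor expansion, $d((c+a)^2,(c+b)^2)\to2(a-b)^2$ as $c\to\infty$. Hence $I_{\Phi_c(s)}(\Phi_c(y))\to\|s-y\|^2$. Take $z^l=\Phi_c(y^l)$, so that $z^{jl}=\Phi_c(\omega_l^jy^l)$. For a sufficiently large constant $c$, (7) yields

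$$J_{\theta^j}(z^{jl})\le I_{\theta^j}(z^{jl})<2\quad\text{for all }j,l.\qquad∎$$

## B Proofs in Sections 3.2 and 3.3

### B.1 Proof of Lemma 3

(a) Write $M=M_w$ and $S=\operatorname{Diag}(x_i(Mx)_i)-M$. The left side of (6) is $v^\top Sv$, and $Sx=0$. Every feasible $X$ is a sum of matrices $vv^\top$ with $v\perp\mathbf 1$. Projecting each $v$ orthogonally to $x$ and applying (6) gives

$$\langle M,xx^\top-X\rangle=\langle S,X\rangle\ge\tau\Big(n-\frac{x^\top Xx}n\Big)=\frac\tau n\sum_{i,j}(1-x_ix_jX_{ij}).$$

The summands are nonnegative. If $X$ is within $1/n$ of optimal, their sum is at most $1/\tau<1$. Then every $X_{ij}$ has the sign of $x_ix_j$, which proves the first claim.

If $X=yy^\top$, where $y$ differs from $x$ in $r$ coordinates with $2\le r\le n-2$, the sum is $4r(n-r)\ge4n$. This proves the second claim.

(b) Let $\widetilde A=A^+-\xi A^-$. We use two results of Wang et al. (2022, Lemmas 4 and 7): if $\theta\in\Theta$ and $H(\theta)>2$, there are constants $\gamma,c_1>0$ such that w.h.p.

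$$\min_ix_i^*(\widetilde Ax^*)_i\ge\gamma L,\qquad\|\widetilde A-\mathbb E\widetilde A\|\le c_1\sqrt L.$$

The matrix $\mathbb E\widetilde A$ is a linear combination of $\mathbf 1\mathbf 1^\top$ and $x^*x^{*\top}$, plus $o(1)$ times the identity.

First take $B=A$ and $w^*=1/(1+\xi)$, so that $M_{w^*}=w^*\widetilde A$. The left side of (6) is then at least $w^*(\gamma L-c_1\sqrt L-1)\|v\|^2$.

Moving $w^*$ to the grid changes this quantity by at most $2d_{\max}\|v\|^2/T$, where $d_{\max}$ is the maximum degree of $A$. By a Chernoff bound, $d_{\max}=O(L)$ w.h.p. So (6) holds for $A$.

Finally, $(M_w)_{ij}$ is nondecreasing in $B_{ij}$. Changes satisfying (3) therefore cannot decrease any term of (6). ∎

### B.2 Proof of Lemma 4

For $\nu\in\mathbb R^4$, let $\ell_\nu(z)=\langle\nu,z\rangle-\sum_a\theta_a(e^{\nu_a}-1)$. By (1), $I_\theta=\sup_\nu\ell_\nu$. So finitely many open half-spaces $\{\ell_\nu>2+\varepsilon/2\}$ cover the compact set $\{I_\theta=2+\varepsilon\}$.

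These half-spaces also cover $\{I_\theta>2+\varepsilon\}$. Indeed, the segment from $\theta$ to such a point crosses the level set, and each $\ell_\nu$ is affine with $\ell_\nu(\theta)\le0$.

Fix $y$ at Hamming distance $r$ from $x^*$. Replacing $y$ by $-y$ if necessary, assume $r\le n/2$. Let $z=z(A;x^*,y)$. Independence and $1+t\le e^t$ give $\mathbb Ee^{\mu\ell_\nu(z)}\le1$, where $\mu=r(n-r)L/(2n)$. By Markov's inequality,

$$\mathbb P\big(I_\theta(z)>2+\varepsilon\big)\le C\,n^{-(1+\varepsilon/4)\,r(1-r/n)},$$

with $C$ depending only on $\theta$ and $\varepsilon$.

Choose $\delta\in(0,1/2)$ with $(1+\varepsilon/4)(1-\delta)\ge1+\varepsilon/8$. There are at most $n^r$ vectors at distance $r$, so the values $r\le\delta n$ contribute at most $C\sum_{r\ge1}n^{-\varepsilon r/8}=o(1)$. The remaining values contribute at most $C2^nn^{-\delta n/2}=o(1)$. ∎

### B.3 Proof of Proposition 2

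Let $m_\pm=\sqrt{\alpha^\pm\beta^\pm}$ and $z^\circ=(m_+,m_+,m_-,m_-)$. By (2), $I_\theta(z^\circ)=H(\theta)$. Since $Rz^\circ=z^\circ$, we have $\Psi(z^\circ)=0$. The hypothesis therefore forces $H(\theta)>2$, and by Lemma 3, $\mathcal C$ contains $x^*$ or $-x^*$ w.h.p.

By compactness, there are $\varepsilon,\gamma>0$ such that $\Psi\ge\gamma$ on $\{I_\theta\le2+\varepsilon\}$. By Lemma 4 and (4), w.h.p. every bisection $y\ne\pm x^*$ satisfies

$$\Psi(z(B;x^*,y))\ge\Psi(z(A;x^*,y))\ge\gamma,\qquad\Psi(z(B;y,x^*))\le-\gamma.$$

So the truth passes the second stage and every other candidate fails it, even with evaluation errors of size $1/n$. The events used do not involve the adversary, and their probabilities do not depend on $x^*$. ∎

### B.4 Proof of Lemma 5

By continuity, assume $t>0$. Define $p>q>0$ by $p-q=b$ and $pq=t$, and let $\Lambda=t\log(p/q)$. Then

$$f_b(t)=2\Lambda+b(p+q),\qquad d(t,q^2)=\Lambda-bq,\qquad d(t,p^2)=bp-\Lambda.$$

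Put $c=\sqrt\lambda$. By (2) and the inequality $a^2\ge2ba-b^2$,

$$d(t,\lambda)+\Lambda-bq\ge2b(c-q)-b^2,\qquad d(t,\lambda)+bp-\Lambda\ge2b(p-c)-b^2.$$

Double both inequalities and use $2q=p+q-b$ and $2p=p+q+b$. They become

$$f_b(t)\ge4bc-b^2-2d(t,\lambda),\qquad f_b(t)\le4bc+b^2+2d(t,\lambda).$$

Now apply these bounds to the four terms of $\Psi_g$, with $\lambda=\theta_a$. We obtain

$$\Psi_g(z)\ge4\langle g,s(\theta)\rangle-2\|g\|^2-2I_\theta(z).$$

If $\|g\|^2=2$ and $z\in K_\theta$, the right side is at least $4(\langle g,s(\theta)\rangle-2)$. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 1

For $k\ge2$ and $2\le h<h_{k-1}$, Lemma 2 and Proposition 1 give $P^*(\Theta_h)\le1/k$. When $h=2$, this applies to every $k$, so $P^*(\Theta_2)=0$.

Now let $h\ge h_k$. For $1\le j\le k$, put $\psi_j=(2j-1)\pi/(4k)$ and $g^j=\sqrt2(\cos\psi_j,\sin\psi_j)$. Choose $j$ uniformly at random and run Algorithm 1 with $\Psi_{g^j}$.

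For $\theta\in\Theta_h$, the vector $s(\theta)$ lies in the positive quadrant. It therefore makes an angle of at most $\pi/(4k)$ with some $g^j$. For that $j$,

$$\langle g^j,s(\theta)\rangle>\sqrt{2h_k}\cos\frac\pi{4k}=2.$$

By Lemma 5 and Proposition 2, the run with this $j$ succeeds w.h.p. Thus the success probability is at least $1/k-o(1)$.

The algorithm solves $O(L)$ SDPs to accuracy $1/n$ and makes $O(L^2)$ comparisons. The feasible set is bounded and has the explicit relative interior point $(nI-\mathbf 1\mathbf 1^\top)/(n-1)$, so this takes polynomial time. ∎

### C.2 Proof of Theorem 2

If $\Delta_\Gamma<2$, apply Lemma 1 and Proposition 1 with $k=2$, $m=1$, $\omega^1=1$ and $\omega^2=-1$.

Suppose instead that $2<\rho<\Delta_\Gamma$. The union of the sets $K_\theta$ over $\theta\in\Gamma$ is bounded. By uniform continuity, a finite set $\Gamma_0\subset\Theta$ of rational points, close enough to $\Gamma$ in Hausdorff distance, has two properties:

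- $\Delta>\rho$ on $\Gamma_0\times\Gamma_0$.
- For each $\theta\in\Gamma$, some $\vartheta\in\Gamma_0$ has $I_\vartheta<\rho$ on $K_\theta$.

Let $F=\min_{\vartheta\in\Gamma_0}J_\vartheta$ and $\Psi(z)=F(Rz)-F(z)$. Since $F$ is continuous and nonincreasing for $\preceq$, $\Psi$ is a comparison function.

Let $\theta\in\Gamma$ and $z\in K_\theta$. Some $\vartheta\in\Gamma_0$ has $J_\vartheta(z)<\rho$. Lemma 1 then forces $J_{\vartheta'}(Rz)>\rho$ for every $\vartheta'\in\Gamma_0$. Hence $\Psi(z)>0$, and Proposition 2 applies. ∎

### C.3 Proof of Theorem 3

The signal vector $s$ and the two numbers $m_\pm=\sqrt{\alpha^\pm\beta^\pm}$ form continuous coordinates on $\Theta$. With $m_\pm$ fixed, $\alpha^+/\beta^+$ is strictly increasing in $s_1$, and $\beta^-/\alpha^-$ is strictly increasing in $s_2$. Rotating $s$ therefore changes $\xi$ and preserves $H$.

So there are $\theta,\theta'$ arbitrarily close to $\theta^0$, with the same $m_\pm$, such that $H(\theta)=H(\theta')=2$ and $\xi(\theta)<\xi(\theta')$. Pick $\bar\xi$ strictly between these two weights. Set

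$$z^\circ=(m_+,m_+,m_-,m_-),\qquad e=(\bar\xi,-\bar\xi,1,-1).$$

For $\vartheta\in\{\theta,\theta'\}$, we have $I_\vartheta(z^\circ)=2$ and

$$\frac{\mathrm d}{\mathrm dt}I_\vartheta(z^\circ+te)\Big|_{t=0}=\big(\xi(\vartheta)-\bar\xi\big)\log\frac{\vartheta_1}{\vartheta_2}.$$

This derivative is negative for $\theta$ and positive for $\theta'$. The point $z=z^\circ+te$ satisfies $Rz=z^\circ-te$. Hence, for small $t>0$, both $I_\theta(z)<2$ and $I_{\theta'}(Rz)<2$.

Multiply both parameters by a constant slightly larger than $1$. This preserves the two strict inequalities and makes both values of $H$ exceed $2$. Having chosen $\theta,\theta'$ close enough to $\theta^0$, we may apply Proposition 1 with $D=\varepsilon$. ∎

### C.4 Proof of Theorem 4

**Part (i).** Output the first-stage candidate at a grid point nearest to $1/(1+\xi)$, and apply Lemma 3.

**Part (ii).** Output any candidate that is $w$-stable for some grid point $w$. By Lemma 3, the truth qualifies w.h.p. We show that w.h.p. no other bisection qualifies. The idea is that a wrong bisection is much less likely to win by a margin than to win at all.

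Fix $w$ and a bisection $y\ne\pm x^*$, and let $z=z(B;x^*,y)$. Here $\mu\ge L/2$, and

$$x^{*\top}M_wx^*-y^\top M_wy=4\mu\big(w(z_1-z_2)+(1-w)(z_4-z_3)\big).$$

If $y$ is $w$-stable, this is negative by Lemma 3(a). So $z_1<z_2$ or $z_4<z_3$. Let $\kappa=\max\{\sqrt{\beta^+/\alpha^+},\sqrt{\alpha^-/\beta^-}\}<1$. Comparing the coordinates with $\sqrt{\alpha^\pm\beta^\pm}$ shows that some index $a$ satisfies

$$z_a\le\kappa\theta_a\ \text{ with }a\in\{1,4\},\qquad\text{or}\qquad z_a\ge\theta_a/\kappa\ \text{ with }a\in\{2,3\}.\tag{8}$$

Fix $a$. Let $\mathcal F_0$ be the set of signed adjacency matrices for which $y$ is $w$-stable and (8) holds at $a$. Let $\mathcal F_t$ be the set of signed adjacency matrices that differ from a member of $\mathcal F_0$ on at most $t$ pairs.

Write $Z=\mu z_a=\sum_eX_e$, where the indicator $X_e$ depends only on $B_e$. Let $\mathcal F_t^e$ be the set of signed adjacency matrices that agree with a member of $\mathcal F_t$ outside the pair $e$. Then $\mathcal F_t\subset\mathcal F_t^e\subset\mathcal F_{t+1}$. Because the adversary is oblivious, the event $\{B\in\mathcal F_t^e\}$ is independent of $X_e$. Summing over $e$ gives

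$$\mathbb E[Z\mathbf 1_{\mathcal F_t}]\le\mathbb E[Z]\,\mathbb P(\mathcal F_{t+1}),\qquad\mathbb E[Z]\,\mathbb P(\mathcal F_t)\le\mathbb E[Z\mathbf 1_{\mathcal F_{t+1}}].\tag{9}$$

There are two cases.

- If $a\in\{2,3\}$, then $\mathbb EZ\le\mu\theta_a$ by (3), and $Z\ge\mu\theta_a/\kappa-t$ on $\mathcal F_t$. We use the first inequality in (9).
- If $a\in\{1,4\}$, then $\mathbb EZ\ge\mu\theta_a$, and $Z\le\kappa\mu\theta_a+t+1$ on $\mathcal F_{t+1}$. We use the second inequality.

Let $\kappa'=(1+\kappa)/2$. Since $\tau=o(L)$, both cases give

$$\mathbb P(\mathcal F_t)\le\kappa'\,\mathbb P(\mathcal F_{t+1})\qquad(0\le t<\tau)$$

for large $n$, uniformly in $y$, $w$ and the adversary.

Changing one pair alters $y^\top M_wy-x^\top M_wx$ by at most $4$, for any bisection $x$. By Lemma 3(a), $\mathcal F_{\tau-1}$ is therefore contained in the event $\mathcal U_y$ that $\pm y$ are the only maximizers of $x^\top M_wx$ over bisections. Summing over $a$,

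$$\mathbb P(y\text{ is }w\text{-stable})\le4(\kappa')^{\tau-1}\,\mathbb P(\mathcal U_y).$$

For fixed $w$, the events $\mathcal U_y$ are disjoint for distinct pairs $\pm y$. The probability that some wrong bisection is stable at some grid point is thus at most $4(T+1)(\kappa')^{\tau-1}=o(1)$.

**Parts (iii) and (iv).** Let $\mathcal I=\{1,4\}$ in (iii) and $\mathcal I=\{2,3\}$ in (iv). We show that the rates $\theta_a$ with $a\in\mathcal I$ suffice for recovery, and then estimate them.

Define $F(z)=\sum_{a\in\mathcal I}J_{\theta,a}(z_a)$ and the comparison function $\Psi(z)=F(Rz)-F(z)$. For all $t\ge0$,

$$J_{\theta,1}(t)+J_{\theta,2}(t)\ge s_1(\theta)^2,\qquad J_{\theta,3}(t)+J_{\theta,4}(t)\ge s_2(\theta)^2.$$

For $t$ between the two relevant rates, this is (2). For other $t$, moving $t$ to the nearer rate increases neither term. It follows that

$$\Psi(z)\ge H(\theta)-J_\theta(z)\ge H(\theta)-I_\theta(z),$$

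so $\Psi>0$ on $K_\theta$.

For a bisection $y$, let $e_1(y),\dots,e_4(y)$ count the edges of $B$ that are, respectively, positive inside, positive across, negative inside and negative across the parts of $y$. For $a\in\mathcal I$, set

$$\hat\theta_a=\frac4{nL}\max_{y\in\mathcal C}e_a(y)\ \text{ in (iii)},\qquad\hat\theta_a=\frac4{nL}\min_{y\in\mathcal C}e_a(y)\ \text{ in (iv)}.$$

Consider (iii). For each fixed $y$, the corresponding count in $A$ has mean at most $\theta_anL/4$, because $\theta_a$ is the larger rate of its sign. A deviation of $\varepsilon nL$ has probability $e^{-\Omega(nL)}$, so a union bound covers all bisections. Insertions add only $o(nL)$ to the count. Hence $\hat\theta_a\le\theta_a+o(1)$ w.h.p.

Conversely, $\mathcal C$ contains the truth w.h.p., and the adversary cannot lower $e_a(x^*)$. So $\hat\theta_a\ge\theta_a-o(1)$ w.h.p.

In (iv), $\theta_a$ is the smaller rate of its sign, deletions remove only $o(nL)$ edges, and the adversary cannot raise $e_a(x^*)$. The same argument, with the inequalities reversed, gives $\hat\theta_a\to\theta_a$ in probability.

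Let $\hat\Psi$ be the comparison function built from these estimates. It converges to $\Psi$ in probability, uniformly on compact sets. So for some $\varepsilon,\gamma>0$, w.h.p. $\hat\Psi\ge\gamma$ on $\{I_\theta\le2+\varepsilon\}$. The proof of Proposition 2 now applies to Algorithm 1 run with $\hat\Psi$. ∎
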